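# Moving hierarchies: the decidability frontier of ATL\* on games with bounded chains of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking ATL\* with imperfect information and perfect recall is undecidable, and most known decidable cases assume a hierarchy among the agents. We determine how far such a hierarchy may move during a play. We consider finite-state information structures in which chains of distinct, consecutively overlapping information sets have bounded length. We show that these are exactly the structures that carry a finite-state hierarchy whose levels may appear and disappear. For each of them we prove a dichotomy: ATL\* is decidable on the games with that structure if and only if boundedly many plays can be kept apart forever by levels that all expire. The undecidable side contains a two-state structure for two agents, although finite memory suffices and ATL is decidable throughout the class. The decidable side strictly contains recurring hierarchical information and allows unobservable objectives. It extends to strategy contexts when inner coalitions observe at least as much as outer ones. Structures with unbounded chains are not classified.

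## 1 Introduction

Alternating-time Temporal Logic (ATL\*) [1] describes what coalitions of agents can enforce. Under imperfect information and perfect recall, its model-checking problem contains distributed synthesis and is undecidable [22, 23]. The classic remedy is to order the agents by what they observe. For fixed communication architectures, the information-fork criterion says exactly when synthesis is decidable [13]. On game graphs the order may also change along a play. If objectives are observable, it may even fail for a while [5].

Berthon, Maubert and Murano [2] transferred results on hierarchical games to ATL\*, and proved ATL\* with strategy context decidable on hierarchical instances. They remarked that some notion of hierarchy appears to underlie every decidable case. They also asked whether their instances could be based on dynamic or recurring hierarchies. This leads to a general question: how freely can a hierarchy change before decidability is lost?

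The usual undecidability proofs lay out a tape along a growing chain of overlapping information sets, and a hierarchy keeps such chains short. One might therefore expect short chains to suffice. The following situation shows that they do not.

> A bell rings at arbitrary times. Agent $b$ hears every ring. Agent $a$ hears at most one, and if she hears one, the bell never rings again. Agent $b$ is not told whether $a$ has heard it.

Here no chain has more than seven information sets, and a coalition that can win can do so with finite memory. Yet synthesis is undecidable.

**Our contribution.** We call the set of possible observation sequences of a coalition its *frame*, and we classify the frames with bounded chains.

First, a frame has bounded chains exactly when it has a *moving hierarchy* (Theorem 10). Such a hierarchy orders information sets instead of agents, and its levels can be created and removed.

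Second, we identify the only obstacle to decidability on these frames. A *relay* is a family of plays that are told apart forever, but only by temporary levels, each handing over to the next. A frame is *thin* if it has a moving hierarchy whose relays have bounded width. Among frames with bounded chains, ATL\* is decidable exactly on the thin ones, while ATL is decidable on all of them (Theorem 13).

Third, the hierarchical coalitions in the instances of [2] can be replaced by arbitrary thin coalitions, under the same condition on nested quantifiers (Theorem 23). This covers dynamic and recurring hierarchical information within each coalition.

**Related work.** Berwanger, Mathew and van den Bogaard [5] solve games with dynamic hierarchical information, and games with recurring hierarchical information and observable objectives. Both kinds of frames are thin. Hierarchical instances of Strategy Logic are treated in [3].

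Berwanger, Kaiser and Puchala [4] solve games with observable objectives that have finitely many epistemic states up to homomorphic equivalence. For unobservable objectives, Berwanger, Mathew and Ramanujam [6] fold strategies along progress measures. We use their idea in Sections 4.1 and 4.4. Bollig et al. [7] also use it in a dichotomy for two processes that exchange their full histories over lossy links. Their model has unbounded messages and their undecidability comes from growing chains, so neither dichotomy contains the other.

Bounded chains amount to bounded tree-depth [21], and our blow-ups are modelled on the limits of depth-bounded processes [25]. Our cut argument is inspired by the flow problems of [10].

**Outline.** Section 2 fixes definitions and Section 3 introduces moving hierarchies. Section 4 proves the dichotomy, Section 5 adds strategy contexts, and Section 6 concludes.

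## 2 Preliminaries

### 2.1 Game structures

We use the models of [2]. A *game structure* $G$ has finite sets of agents, moves and labelled positions, all part of the input. It has an initial position, a deterministic transition function on joint moves, and an equivalence $\sim_a$ on positions for each agent $a$. A strategy for $a$ chooses a move from the sequence of $\sim_a$-classes seen so far.

The logic $\mathrm{ATL}^*_i$ extends LTL with formulas $\langle\!\langle A\rangle\!\rangle\psi$. Such a formula holds at a position if the agents of $A$ have strategies all of whose outcomes from there satisfy $\psi$. In the fragment $\mathrm{ATL}_i$, the formula $\psi$ is a single, possibly negated, next or until operator applied to state formulas.

### 2.2 Frames

**Definition 1.** Let $A$ be a nonempty coalition and $\Sigma=\prod_{a\in A}O_a$ a product of finite alphabets. A *frame* is a nonempty prefix-closed regular language $L\subseteq\Sigma^*$ in which every word has a proper extension. Its words are *histories*, and their length is their *time*. The *view* of $a$ in a history is the pair formed by $a$ and the projection of the history on $O_a$.

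A *chain* is a sequence of distinct views in which consecutive views belong to a common history. The frame has *bounded chains* if their length is bounded.

The frame $L(G,A)$ consists of the sequences of observations that $A$ receives after the initial position of $G$. We identify frames that differ by a renaming of observations.

A *play* is an infinite sequence of histories, each extending the previous one by a symbol. A *game on $L$* consists of a finite set of moves and an $\omega$-regular objective on sequences of symbols and joint moves. The coalition wins if it can assign a move to each view so that all plays satisfy the objective.

**Lemma 2.**

1. For an LTL formula $\psi$ and a reachable position $v$, deciding $G,v\models\langle\!\langle A\rangle\!\rangle\psi$ reduces to a game on $L(G,A)$. For $\mathrm{ATL}_i$, the objective can be given by a deterministic reachability or safety automaton.
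2. Every game on $L$ reduces to a question $G\models\langle\!\langle A\rangle\!\rangle\psi$, where $\psi$ is in LTL, $L(G,A)=L$, and $G$ has one agent outside $A$.

*Proof.* (1) Let $u$ be the observation sequence of a path to $v$. The objective says that, if the play starts with $u$, every path of $G$ from $v$ compatible with the later observations and moves satisfies $\psi$. This is $\omega$-regular. For $\mathrm{ATL}_i$, use a subset construction. For next and until, require that eventually all compatible finite paths have fulfilled $\psi$, which is equivalent by König's lemma. For a negated until, require that no compatible finite path violates $\psi$.

(2) A position stores a state of an automaton for $L$, a state of a deterministic parity automaton for the objective, and the last symbol. Each agent of $A$ sees only her component of that symbol. The extra agent selects the next symbol among those allowed, and $\psi$ expresses the parity condition. ∎

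### 2.3 Automata

We freely use the effective equivalence of monadic second-order logic (MSO) with parity automata: deterministic ones on words, and nondeterministic or alternating ones on trees [20, 24]. The parity condition requires the greatest recurring priority to be even. We need two more facts.

**Fact 3 (signatures [11, 17]).** Suppose all infinite paths of a graph with finitely many priorities satisfy the parity condition. There is a map $\mathrm{sig}$ from its vertices to a well-ordered set such that this remains true after adding all edges $x\to z$ of the following kind: there is an edge $x\to y$, the vertices $y,z$ have the same priority, and $\mathrm{sig}(z)\le\mathrm{sig}(y)$.

**Fact 4 (forward Ramseyan splits [9]).** Let $\mu$ be a morphism from $C^+$ to a finite semigroup. One can colour $C^+$ with a number of colours computable from the semigroup so that the following holds. Every infinite word has a colour carried by infinitely many of its prefixes, say $x_1<x_2<\cdots$, such that for all large $j$ the value $\mu(x_j^{-1}x_{j'})$ is the same for all $j'>j$.

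## 3 Moving hierarchies

### 3.1 Definitions

Fix a frame $L$ and a deterministic automaton for it. Let $S_n$ be the graph that joins each history of time $n$ to its views. Histories are labelled by their automaton states and views by their agents. More generally, a *scene* is a bipartite graph labelled in this way, in which each history has one view per agent and no view is isolated.

A *layout* of a scene is a rooted forest whose nodes, called *posts*, partition the vertices. The leaves are the single histories, the other posts are sets of views, and every view of a history lies in a post above that history.

We write $x\sqsubseteq y$ if $x$ is $y$ or lies above $y$. Intuitively, $x$ is the less informed post. Roots have depth 1, and $y^l$ is the post of depth $l$ at or above $y$. A layout is *connected* if, for every post, the vertices at or below it induce a connected graph.

**Definition 5.** A *moving hierarchy* is a sequence of connected layouts of $S_0,S_1,\dots$ with two properties.

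* *Monotonicity.* The immediate prefixes of the elements of a post $x$ of positive time lie in a single post $\mathrm{pred}(x)$. Moreover $x\sqsubseteq y$ implies $\mathrm{pred}(x)\sqsubseteq\mathrm{pred}(y)$.
* *Finiteness.* The views in each post are numbered, and each post carries a *letter* from a finite alphabet $C$. Posts with the same predecessor, or of time 0, have distinct letters. The letter of $x$ determines its size, the depths of $x$ and $\mathrm{pred}(x)$, the letters above $x$, and the set of letters of its successors. For a history, it also determines the last symbol, and the depth and number of each view.

The words *ancestor* and *descend* always refer to time, and $x[m]$ is the ancestor of $x$ at time $m$. We identify a post with the word of letters of its ancestors, and let $D$ bound all depths. Each letter $c$ determines letters $c^l$ and a monotone map $\varphi_c$ on depths such that

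$$(xc)^l=x^{\varphi_c(l)}\,c^l. \tag{1}$$

For a word $\gamma=c_1\cdots c_r$ put $\varphi_\gamma=\varphi_{c_1}\circ\cdots\circ\varphi_{c_r}$. A *line* is a sequence of posts $T_0,T_1,\dots$, each the predecessor of the next. By (1), for a history $h$ with $T_n\sqsubseteq h$,

$$T_{n+1}\sqsubseteq hc\iff\text{the letter of }T_{n+1}\text{ is one of the }c^l. \tag{2}$$

**Definition 6.** A *track* along a line $T$ is a sequence $(h_n,y_n)$ over an interval of time such that:

* the $h_n$ are successive histories and $T_n\sqsubseteq y_n\sqsubseteq h_n$;
* $y_{n+1}$ is the lowest post at or above $h_{n+1}$ whose predecessor is at or above $y_n$.

The post $y_n$ is the *carrier*. The *state* of the track is the pair of the letter of $h_n$ and the post $y_n$. Its *type* is the triple of that letter and the depths of $T_n$ and $y_n$.

The track is *renewed* between $m$ and $n$ if $y_n$ descends from $T_m$. A *runner* is an infinite track that is renewed after every time $m$. A *relay of width $N$* consists of $N$ runners along one line, over one interval, whose states are pairwise distinct at every time.

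A frame is *thin* if, for some $N$, it has a moving hierarchy with no relay of width $N$.

By (1), the next state of a track depends only on its state and the next letter. A track renewed between two times is also renewed over any larger interval.

**Example 7.** The bell frame consists of the prefixes of $\big((0,0)+(0,1)\big)^*(1,1)(0,0)^*$, where $a$ sees the first component. Let the root hold the view in which $a$ has heard nothing. Below it, put each view $a_t$ in which she heard a ring at time $t$. Put each view of $b$ below $a_t$ if its last ring was at $t$, and below the root if it has no ring. Put each history below its $b$-view.

This is a moving hierarchy. Consider the play where $a$ hears nothing and the bell rings at the times congruent to $j$ modulo $N$. With the posts of depth 2 as carriers, it gives a runner along the line of roots from time $N$ on. These $N$ runners form a relay.

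**Example 8.** Let $b$ receive bits, interspersed with public ticks. Agent $a$ sees only the ticks. At some tick she may be connected without $b$ being told; she then sees the later bits, and no further tick occurs.

Arrange the views as in Example 7, with the unconnected views of $a$ as roots. A runner whose carrier is not eventually on its line must follow a line of roots with infinitely many ticks. At each tick it has only two possible carriers. So this frame is thin. Yet on unconnected plays, after one tick and one bit, the information of the two agents is incomparable forever.

In a *post game*, a strategy labels all posts by elements of a finite set. An $\omega$-regular objective reads, along each play, the letter of the history and the labels at and above it.

**Lemma 9.** Given a moving hierarchy for $L$, games on $L$ and post games reduce to each other.

*Proof.* A game is a post game in which a label lists one move for each view of the post.

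Conversely, the label of a history can be stored in its parent, in a table indexed by letters. This is unambiguous because the parent and the letter determine all views of the history. Let each view announce labels for its post and all posts above it. Require any two views of a history to agree on the posts for which both announce a label. By connectivity, all announcements for a post then agree. Connectivity also implies that the parent of a history contains one of its views, so all the required labels can be read. Finally, a finite automaton computes the letters from the observations. ∎

### 3.2 Existence

**Theorem 10.** A frame has bounded chains if and only if it has a moving hierarchy. In that case one can be computed.

Suppose a layout has depth at most $D$ and posts of size at most $B$. Deleting a root cuts a chain into at most $B+1$ chains, each within one subtree. Chains are therefore bounded, by induction on $D$.

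For the converse, let $d$ bound the chains of $L$. The difficulty is to choose layouts that remain usable in every future.

For a scene $S$, let $\mathrm{Next}(S)$ have a history $(h,\sigma)$ for each symbol $\sigma$ allowed in the state of $h$. Its $a$-view is $(v,\sigma_a)$, where $v$ is the $a$-view of $h$. Thus $S_{n+1}=\mathrm{Next}(S_n)$. A layout of $S$ induces one of $\mathrm{Next}(S)$: the extensions of the views in a post form a post, and each $(h,\sigma)$ is attached where $h$ was.

Call $S$ *safe* if no $\mathrm{Next}^k(S)$, $k\ge0$, has a chain of more than $d$ views. A chain of $d+1$ views needs only $d$ histories. So an unsafe scene has an unsafe subscene with at most $d$ histories.

The *blow-up* of a layout has a copy $(z,\bar\imath)$ of each vertex $z$ of depth $l$, for each $\bar\imath\in\mathbb N^l$. A copy of a history is joined to those copies of its views whose indices are prefixes of its own. The layout is *robust* if its blow-up is safe. Blow-up commutes with $\mathrm{Next}$, so $\mathrm{Next}$ preserves robustness.

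A layout $Y$ *refines* a layout $X$ of the same scene if each post of $Y$ is contained in a post of $X$, and this containment map preserves $\sqsubseteq$.

A *cover* from $X$ to $P$ is a label-preserving graph homomorphism that maps each post bijectively to a post, the roots onto the roots, and the children of each post onto the children of its image. If $P$ is connected, so is $X$. Indeed, every vertex below a post $x$ lies, together with $x$, in a copy of the corresponding subtree of $P$. In particular, blow-ups of connected layouts are connected.

**Lemma 11.** Every finite robust layout has a connected robust refinement whose depth and post sizes are bounded in terms of $L$ and $d$.

*Proof.* Replace each post $x$ by its nonempty intersections with the components of the graph at or below $x$. Put $x\cap K\sqsubseteq y\cap K'$ when $x\sqsubseteq y$ and $K'\subseteq K$. This is a connected refinement. Its blow-up embeds in the old one, by using index 0 at the depths that have disappeared, so it is robust. Now choose a connected robust refinement with the largest number of posts.

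*Depth.* Let $x_1,\dots,x_r$ be the non-leaf posts on a branch. We claim that in the blow-up, from any vertex in the subtree of a copy of $x_j$, there is a simple path in that subtree with at least $r-j+1$ views. For $j=r$, use connectivity. For $j<r$, take a shortest path to the subtree of a copy of $x_{j+1}$ that does not contain the starting vertex. Just before entering it, the path visits a view of the copy of $x_j$. Continue by induction. Hence $r\le d$.

*Size.* Let $x$ be a non-leaf post, and assume that the sizes of the posts above it are already bounded. Join two views of $x$ if they have neighbours in the same child subtree. The resulting graph $J$ is connected. A simple path in $J$ yields a chain in the blow-up, using a fresh copy of a subtree for each edge. So a depth-first search tree of $J$ has height at most $d$.

If $x$ is large, some node of this search tree has many child subtrees $K_1,K_2,\dots$. Let $I$ consist of the views on the search path to that node and the views in posts above $x$. Its size is bounded. Let $K_j^+$ be $K_j$ together with the child subtrees of $x$ adjacent to it. These parts are disjoint, and their only outside neighbours are in $I$.

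For each $j$, blow up the child subtrees in $K_j^+$. Record the isomorphism classes over $I$ of the resulting subscenes with at most $d$ histories. There are boundedly many possible records. If $x$ is large enough, $d$ parts have the same record, say the first $d$.

Make $K_1$ a child of $x\setminus K_1$, and attach the subtrees adjacent to $K_1$ below it. This is a connected refinement with one more post. Take any $d$ histories in its blow-up. Under each copy of $x\setminus K_1$, they meet at most $d$ parts among $K_2^+,\dots,K_d^+$ and the copies of $K_1^+$. Equality of records lets us move these portions isomorphically into different parts $K_1^+,\dots,K_d^+$ of the old blow-up. So the new layout is robust, which contradicts maximality. ∎

*Proof of Theorem 10.* To *reduce* a layout, repeatedly delete one of two trees, or of two sibling subtrees, that are isomorphic over the posts above them. This preserves connectivity and robustness, and the original covers the result. By induction on depth, there are finitely many reduced layouts within the bounds of Lemma 11, up to isomorphism.

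Let $P_0$ be the layout of $S_0$ with all views in one post. It is robust, because duplicating a history creates no chain. Let $P'_{n+1}$ be the refinement of $\mathrm{Next}(P_n)$ given by Lemma 11, and let $P_{n+1}$ be its reduction. We make one choice per isomorphism class, so only finitely many layouts occur. The letters are the posts of $P_0$ and of the $P'_n$.

Suppose $S_n$ has a layout with a cover $\pi$ onto $P_n$. For each post $x$, the extensions of its elements correspond bijectively to those of $\pi(x)$, because every history below $\pi(x)$ lifts below $x$.

For each post $c$ of $P'_{n+1}$ made of extensions from $\pi(x)$, let $xc$ be the corresponding set of extensions from $x$. If $c$ has a parent $c'$, then $c'$ comes from $\pi(x')$ for a unique $x'\sqsubseteq x$. Make $x'c'$ the parent of $xc$. This is a layout of $S_{n+1}$, and $xc\mapsto c$ defines a cover onto $P'_{n+1}$. It is therefore connected, and it covers $P_{n+1}$. Monotonicity and finiteness hold by construction.

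The last construction needs only a finite set of layouts containing $P_0$ and, for each member $P$, a connected refinement of $\mathrm{Next}(P)$ that covers a member. Such data can be checked, and hence found by enumeration. ∎

### 3.3 Classes of thin frames

A history is *hierarchical* if its views, regarded as sets of histories, are totally ordered by inclusion. A frame has *recurring hierarchical information* if every play contains infinitely many hierarchical histories [5]. This includes hierarchical observation, and static and dynamic hierarchical information.

**Proposition 12.** A frame is thin if the components of the graphs $S_n$ have bounded size, or if it has recurring hierarchical information.

*Proof.* In the first case chains are bounded, and the carriers of a relay at any given time lie in one component.

In the second case, the set of hierarchical histories is regular. By pumping, there is a $k$ such that one of any $k+1$ successive histories is hierarchical. We first show:

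(†) If two distinct histories of time $n\ge k$ are linked through views in a set $U$, their prefixes of time $n-k$ share a prefix of a view in $U$.

Take the linking sequence of histories and project it successively to times $n,n-1,\dots,n-k$. Whenever an inner history is hierarchical, delete it: the larger of its two linking views contains both its neighbours. All inner histories are eventually deleted, which proves (†).

Now take a very long chain, of time $n$. By the sunflower lemma [12], many of its linking histories have distinct prefixes of time $n-k$, any two of which share exactly the same set $X$ of views. At most $|A||\Sigma|^k$ views of the chain extend a member of $X$. So two of these histories are linked by a segment that avoids those views, contradicting (†). Thus chains are bounded, and we can fix a moving hierarchy.

Suppose two runners $(h_n,y_n)$ and $(h'_n,y'_n)$ of a relay have the same type at time $m$. Extend $h'_m$ by the letters of the first runner. For large $n$, both this extension and $h_n$ lie below $y_n$, by renewal and (1). By connectivity and (†), their prefixes of time $n-k$ share the view of some agent $a$, and this view lies at or below $y_n[n-k]$.

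The posts holding the views of $a$ along the first runner form a line $V$. The histories $h_m,h'_m$ share their $a$-view and $y_m\ne y'_m$, so $V_m\sqsubseteq y_m$. Hence $V_r\sqsubseteq y_r$ for all $r\ge m$, and renewal gives $V_r\sqsubseteq T_r$. It follows that $y_n[n-k]=T_{n-k}$ for all large $n$.

All but at most $|C|D^2$ runners of the relay share their type at time $m$ with another runner. At most $|C|^{k+1}$ states of time $n$ have a carrier that descends from $T_{n-k}$. So the width is bounded. ∎

Example 8 satisfies neither hypothesis.

## 4 ATL\* with imperfect information

This section proves our main result.

**Theorem 13.**

1. Model checking $\mathrm{ATL}^*_i$ is decidable on the instances $(\Phi,G)$ where $L(G,A)$ is thin for every nonempty coalition $A$ in $\Phi$. For $\mathrm{ATL}_i$, it suffices that these frames have bounded chains.
2. Let $L$ be a frame for $A$ that has bounded chains and is not thin. Then $G\models\langle\!\langle A\rangle\!\rangle\psi$ is undecidable, for LTL formulas $\psi$ and structures $G$ with $L(G,A)=L$ and one agent outside $A$.

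Throughout the section we fix a moving hierarchy.

### 4.1 Finite memory

**Proposition 14.** On a frame with bounded chains, every game that can be won can be won with finite-state strategies. Reachability and safety games are decidable.

*Proof.* Fix a winning labelling of the posts and a deterministic parity automaton for the objective. Decorate each post with its letter and label, and each history also with its automaton state. Apply Fact 3 to the tree of histories.

For equally decorated posts, of any times, define $x\preceq y$ from the leaves up. For histories it means $\mathrm{sig}(x)\le\mathrm{sig}(y)$. For other posts it means that every child $y'$ of $y$ satisfies $x'\preceq y'$ for some child $x'$ of $x$. Compare the layouts $S_n$ in the same way through their roots. Well-orders are better-quasi-orders, and finite sums and this powerset construction preserve that property [19]. So $S_m\preceq S_n$ for some $m<n$.

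This gives a map from the posts of time $n$ to those of time $m$ that commutes with parents, preserves decorations and does not increase signatures. Jump along it whenever time $n$ is reached. The resulting labelling is finite-state, and it wins by Fact 3. Each agent's move is now a regular function of the history that depends only on her view. It is therefore a regular function of her view.

For safety, winning is thus semi-decidable, and losing is semi-decidable by König's lemma.

For reachability, make the target absorbing. Under a winning strategy, all plays reach it by a common time. If signatures are ignored, the layouts fall into a computable number of $\preceq$-equivalence classes. If two layouts before the common time are equivalent, jumping from the earlier to the later wins sooner. So it suffices to search up to a computable horizon. ∎

### 4.2 Wide relays give undecidability

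We use relays to store a row of tiles. The coalition could try to lose, merge or reorder the stored tiles. A liveness condition will allow this only finitely often.

**Proposition 15.** If there are relays of every width, post games are undecidable.

*Proof.* By the pigeonhole principle there is a type $\tau=(c,t,s)$ with the following property: for every $N$, the runners of some relay of width $N$ simultaneously have type $\tau$ infinitely often.

We reduce from the undecidable problem of whether some finite rectangle can be tiled, given tiles with horizontal, vertical and border constraints [14].

*The game.* A label has three fields.

* The *guide field* of a history gives a next letter or says "start".
* The *anchor field* of a post gives its own next letter and a next letter for the history. It also carries marks, described below.
* The *carrier field* of a post gives, for each current history letter, a next letter and a bit "stop".

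The objective requires every *inspection* to succeed. An inspection reads the play and prescribes its next letter at each step. A prescribed letter must be possible. If the play deviates from it, the inspection ends successfully.

An inspection first follows the guide fields. They must eventually say "start", at a history with letter $c$. The posts at depths $t$ and $s$ become the *anchor* and the carrier. From then on, the anchor moves to the successor it announces, and the carrier moves as in a track. Prescribed letters must keep the play below the anchor, which is checked by (2). So all inspections have the same line $T$ of anchors.

The marks on $T$ divide time into nonempty *slots* and group them into *rounds*. At the start of each slot, they give its tile and say whether it is the last of its round. There must be infinitely many rounds, and the type must be $\tau$ at every slot boundary.

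In each slot the inspection has one of two modes. In an *anchored* slot it takes its letters from the anchor field, and the track must be renewed over the slot. In a *carried* slot it takes them from the carrier field. In the first round, it chooses a nonempty initial segment of anchored slots. In each later round, it makes one of three steps:

* *left*: it anchors a single slot, before the carrier has said "stop" at the start of any slot of this round;
* *straight*: it anchors only the first slot at whose start the carrier says "stop";
* *right*: it anchors that slot and one or more immediately following slots of the round.

All other slots are carried. If the inspection reaches the last slot of a round without having anchored one, the carrier must say "stop". There are two more requirements.

*No drift.* An inspection has infinitely many left steps if and only if it has infinitely many right steps.

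*Tiling.* Each round is a legal row. Infinitely many rounds are marked final. Final rounds are top rows, and the rounds just after them are bottom rows. For a straight step from a non-final round, the tile of that round's last anchored slot must be vertically compatible with the tile of the newly anchored slot.

A Büchi automaton can guess a failing inspection, so the objective is $\omega$-regular.

*From a tiling to a strategy.* Suppose the rectangle has $N$ columns. Take a relay of width $N$, and times $n_0<n_1<\cdots$ at which all its runners have type $\tau$ and between which all are renewed. These times delimit the slots, with $N$ slots per round. Guide the play to the first runner's history at $n_0$. Let the anchor follow the line of the relay and list the rows cyclically.

In the $j$th slot of each round, the anchor prescribes the letters of runner $j$. By (1) and renewal, anchoring this slot leads to the state of runner $j$. In any state of runner $j$, the carrier prescribes that runner's next letter, and says "stop" exactly at the start of $j$th slots. This is well defined because the states are distinct.

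Straight steps preserve the index of the last anchored slot, left steps decrease it, and right steps increase it. It stays between 1 and $N$, so all requirements hold.

*From a strategy to a tiling.* Suppose $j$ is the last anchored slot of round $r$. By renewal, the state at the end of this slot depends only on $(r,j)$, and not on the earlier part of the play. The same is true of the carried continuation. So the slot $\sigma_r(j)$ of round $r+1$ at which that continuation first says "stop" is well defined.

Any slot $j'$ can be the last anchored slot of round $r+1$. The step is left, straight or right according as $j'$ is less than, equal to or greater than $\sigma_r(j)$.

Consider the graph with edges $(r,j)\to(r+1,\sigma_r(j))$ and $(r,j)\to(r,j+1)$. Since there is no drift, no path uses infinitely many edges of the second kind. Reachability through at least one such edge is therefore well founded. Let $f$ be its ordinal rank, and define $g$ symmetrically. Then

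$$f(r,j)>f(r,j+1),\qquad g(r,j)<g(r,j+1),$$

and neither function increases from $(r,j)$ to $(r+1,\sigma_r(j))$.

The pairs $(f(r,j),g(r,j))$ of round $r$ thus form an antichain $X_r$ in the product order, and the upward closures of the $X_r$ increase with $r$. A product of two well-orders is a well-quasi-order, so these closures stabilise, and so do their sets of minimal elements $X_r$. From then on, all rounds have the same length and $\sigma_r$ is the identity. The rounds after one sufficiently late final round, up to the next final round, tile a rectangle. ∎

### 4.3 Cuts, checkpoints and ranks

Assume from now on that there is no relay of width $N$.

The *configuration* of $N$ tracks along one line records their types and, for each pair of their histories, the depths at which they have the same post. By (1), it evolves deterministically with the letters of the histories and of the line. Let $R$ be the number of configurations.

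A Büchi automaton that follows configurations and guesses renewals decides whether a relay of a given width exists. So a suitable $N$ can be found by search.

**Lemma 16 (cuts).** Let $T$ be a line and $m_0<\cdots<m_R$. There is a set of fewer than $N$ states that meets every track along $T$ from $m_0$ to $m_R$ that is renewed between each $m_j$ and $m_{j+1}$.

*Proof.* Form the graph of the states and steps of these tracks. Renewal is a property of the state at $m_{j+1}$, so every path across this graph comes from such a track. If the lemma fails, Menger's theorem gives $N$ of these tracks with disjoint states. They have the same configuration at two of the times $m_j$. Repeating the letters between those times forever gives a relay of width $N$, along an ultimately periodic line. ∎

The time between renewals need not be bounded. The next lemma lets the line itself indicate when they must have happened.

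**Lemma 17 (checkpoints).** Let $K=|C|D^3$. The posts can be coloured with a computable number of colours so that the following holds. On every line $T$, some colour occurs at infinitely many times $m_1<m_2<\cdots$ such that each runner along $T$ is renewed between $m_j$ and $m_{j+K}$ for all large $j$.

*Proof.* For $w\in C^+$, let $\mu(w)$ be the set of triples $(c,c',\varphi_\gamma)$ such that $\gamma$ is a word of history letters that can follow $c$, ends with $c'$, and stays below $w$ letter by letter in the sense of (2). This is a morphism to a finite semigroup. Colour the posts by Fact 4, and take the colour it provides for $T$. Call the times $m_j$ checkpoints.

Fix a runner. Let $j$ be so large that Fact 4 applies, and that every type of the runner at a checkpoint from $m_j$ on recurs at infinitely many checkpoints. Suppose the runner is not renewed between $m_j$ and $m_{j+K}$.

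Throughout this interval, the lowest post at or above the history that descends from $T_{m_j}$ is strictly above the carrier. Two checkpoints $m<m'$ of the interval have the same type $(c,t,s)$ and the same depth $u$ of that post, with $t\le u<s$. Let $\alpha$ be the runner's word between them, and write $T_{m'}=T_mw$. Then $\varphi_\alpha(l)>u$ for $l>u$. Also, at every point of $\alpha$, the carrier descends from a post of depth greater than $u$ at the start of $\alpha$.

Choose a later checkpoint of type $(c,t,s)$ by which the runner has been renewed since $m$. By Fact 4, the triple of this longer segment belongs to $\mu(w)$. So some word $\beta$, of the same length as $\alpha$, stays below $w$, returns to type $(c,t,s)$, and renews the track.

Put $\alpha'=\alpha^{D+1}$ and $\beta'=\alpha^D\beta$. For $k=1,\dots,N$, continue the track from time $m$ with

$$\big((\alpha')^{k-1}\,\beta'\,(\alpha')^{N-k}\big)^\omega.$$

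These are runners along the line $T_mw^\omega$. The *departure* of a carrier is the last time at which its ancestor is on this line. We claim that, after the first period, the departure always lies in one of the runner's own factors $\beta'$, excluding the right endpoint.

At a point of a factor $\alpha$, trace the carrier backwards. Its depth at the boundaries of factors stays greater than $u$ back to the end of the last $\beta$. At the start of that $\beta$ it is $t$. This proves the claim for such points.

At a point inside $\beta$, let $l$ be the depth of the carrier's ancestor at the start of $\beta$. If $\varphi_\alpha^D(l)=t$, the departure is in the current $\beta'$. Otherwise $\varphi_\alpha^D(l)$ is a fixed point greater than $t$, because $\varphi_\alpha$ is a monotone map on at most $D$ depths. The departure is then in the previous $\beta$.

The factors $\beta'$ of different runners occupy disjoint intervals. So their carriers are always distinct, and they form a relay of width $N$, a contradiction. ∎

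The depth of a level may change infinitely often along a play. We replace depth by a more stable rank.

Fix a play $(h_n)$. A post $x\sqsubseteq h_m$ is *lasting* if it has a descendant at or above $h_n$ for every $n\ge m$. Every lasting post has a lasting successor, so their number is nondecreasing, and is constant from some time $n_0$ on. From then on they form disjoint lines.

The *zone* of such a line $T$ at time $n$ consists of the posts at or above $h_n$ that descend from $T_{n_0}$. For large $n$, the zones partition the posts at or above $h_n$ into intervals. For every $m\ge n_0$, the whole zone eventually descends from $T_m$. In particular, its lowest post is the carrier of a runner along $T$.

**Lemma 18 (ranks).** There is a map $\mathrm{rk}$ from posts to $\{1,\dots,(D+1)^{D+1}\}$ such that:

1. ranks strictly increase from parent to child;
2. a computable finite automaton, reading a history, determines the ranks at and above it;
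3. on every play, the highest post of each zone has eventually constant rank.

*Proof.* Let $b(x)$ be the first time at which the ancestors of $x$ and of its parent differ, with $b(x)=-1$ for roots. Put

$$\nu(x)=\max_m\big|\{y\sqsubseteq x[m]: b(y)>b(x)\}\big|.$$

Let $\mathrm{rk}(x)$ be the sum of $(D+1)^{\nu(y)}$ over the posts $y\sqsubseteq x$ such that $b(y)\le b(z)$ whenever $y\sqsubseteq z\sqsubseteq x$.

(1) If $y\sqsubseteq x$ and $b(y)>b(x)$, then $\nu(y)<\nu(x)$. Indeed, $\nu(y)$ is attained at some $m\ge b(y)$, and every post counted there for $y$ also counts for $x$. In addition, some post between $y[m]$ and the ancestor of the parent of $y$ has $b$-value exactly $b(y)$, and it counts only for $x$. So passing from a parent to its child $x$ adds $(D+1)^{\nu(x)}$ and removes at most $D$ smaller powers of $D+1$.

(2) The depths of the ancestors are given by compositions of the maps $\varphi_c$. Hence the ranks are MSO-definable on the word of a history.

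(3) For large $n$, the highest post of each zone has a constant $b$-value, at most $n_0$. All other posts have $b$-values greater than $n_0$. So the sum for a highest post involves only the highest posts of a fixed set of zones. If $x_n$ is the highest post of a zone, then $x_n\sqsubseteq\mathrm{pred}(x_{n+1})$. Thus $\nu(x_n)$ is nondecreasing, and it is bounded by $D$. ∎

### 4.4 Folding strategies

We prove decidability in a form that will also serve for strategy contexts.

A *public observation* is a map $\Sigma\to E$, with $E$ finite, that takes the same value on any two symbols occurring in $L$ that agree on some component. By connectivity, all histories below a post have the same image in $E^*$. This is the *public view* of the post. A *parameter* labels the tree $E^*$ by a finite set. In a post game with parameter, the objective also reads the parameter at the current public view.

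**Proposition 19.** If relays have bounded width, the parameters for which a given post game can be won form an effectively regular tree language.

Fix a deterministic parity automaton for the objective, a parameter and a winning labelling. The *decoration* of a post now consists of its letter, label, rank and public view. For a history it also includes the states of the parity automaton and of the automaton of Lemma 18. Below, "bounded" means bounded by a computable number independent of the parameter and the labelling.

A *folding* is a map $F$ on posts that preserves decorations, and hence time, and commutes with parents. The posts in its range are *kept*. Write $x*c=F(xc)$, and extend this notation to words. From (1),

$$(h*c)^l=h^{\varphi_c(l)}*c^l. \tag{3}$$

An *$F$-path* is a sequence of kept histories with $g_{n+1}=g_n*c_{n+1}$. The folding is *sound* if all infinite $F$-paths satisfy the parity condition.

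The *$i$-base* of a post is the lowest post of rank at most $i$ at or above it. If there is none, the $i$-base is its public view.

**Lemma 20.** For every $i\ge0$, there is a sound folding that fixes all posts of rank at most $i$ and keeps boundedly many posts with any given $i$-base.

*Proof.* We use downward induction. If $i$ is at least the greatest rank, take the identity. Suppose $F$ works for $i\ge1$, with bound $W$. In this proof, "kept", "base" and $*$ refer to $F$ and $i$.

The *block* of a post $x$ of rank $i$ consists of the kept posts at or below $x$. It has at most $W$ elements, which we number. Two posts of rank $i$ are *siblings* if they have the same parent, or are roots with the same public view. We attach two kinds of data to $x$, and then merge siblings whose data agree.

*An automaton state.* If $\mathrm{pred}(x)$ lies at or below a post $x'$ of rank $i$, draw an edge $x'\to x$. These edges form a forest. Label the edge by the $F$-steps from the block of $x'$ to that of $x$, written as pairs of numbers with their priorities.

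Take a deterministic parity automaton that accepts a sequence of such labels when every infinite thread through it, starting anywhere, satisfies the parity condition. Run it from the roots of the forest, and let $q(x)$ be its state at $x$. All infinite branches are accepting because $F$ is sound. Fact 3 gives signatures $\mathrm{sig}(x)$.

*Profiles.* The *summary* of a finite path with word $\gamma$ consists of its greatest priority, the map $\varphi_\gamma$, and its *reach*. The reach is the greatest value $\varphi_{\gamma'}(l)$, where $\gamma'$ is a prefix of $\gamma$ and $l$ is the depth of a post of rank at most $i$ at or above the history reached after $\gamma'$. It is 0 if there is no such post. The summaries of two consecutive paths determine that of their concatenation.

Suppose $x$ has a parent $p$. We define a bounded set $Z(p)$ of kept histories and a bounded set $\Theta(p)$ of times.

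(a) If some ancestor of $p$ has rank at least $i$, take the latest one. Put all kept histories at or below it in $Z(p)$. They have a common base, so there are at most $W$.

(b) For each post $y\sqsubseteq p$ and each colour of Lemma 17, take the last $K(R+1)+1$ times at which the ancestor of $y$ has that colour, if there are that many. Put them in $\Theta(p)$. Let $m_0<\cdots<m_{R+1}$ be every $K$th of them. Apply Lemma 16 to $m_1,\dots,m_{R+1}$ along the ancestors of $y$. For each resulting state whose carrier has the form $y[m_0]w$, put in $Z(p)$ all kept histories whose base is at or above $y[m_0]*w$. This adds at most $NDW$ histories for each $y$ and each colour.

The *profile* of a history $g$ in the block of $x$ describes the $F$-paths that end in $g$. For each possible start, either a history in $Z(p)$ or a time in $\Theta(p)$, it records the lists of summaries obtained by cutting such paths at the times in $\Theta(p)$.

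*The new folding.* Call siblings *equivalent* if they have the same state $q$, and their numbered blocks agree in tree structure, decorations and, for non-roots, profiles. Each set of siblings has boundedly many classes. In each class choose a member of least signature.

Let $H$ map each block, by the numbering, to the block of the chosen member of its class. Let it fix the other kept posts. Then $F'=H\circ F$ is a folding that fixes the posts of rank less than $i$. It keeps boundedly many posts per $(i-1)$-base: at most $W$ outside blocks, and boundedly many blocks.

It remains to prove that $F'$ is sound. We use the following observation.

(‡) On an $F$-path or an $F'$-path, if $g_{n+1}^l$ has rank less than $i$, its predecessor is $g_n^{\varphi_c(l)}$, where $c$ is the letter of the step.

This holds because foldings preserve ranks, and both foldings fix such posts.

Let $(h_n)$ be an infinite $F'$-path with letters $c_n$. Put $h'_n=h_{n-1}*c_n$, so that $h_n=H(h'_n)$. Extending the first history by the same letters, without folding, gives a play. The decorations ensure that it has the same ranks as the path at every time and depth. We transfer its zones to the path, as intervals of depths, and consider only late times.

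If the highest post of every zone has rank greater than $i$, the path is eventually an $F$-path and we are done. Otherwise take the lowest zone whose highest post has rank at most $i$. Let $t_n$ be the depth of its lasting line and $s_n$ the depth of its lowest post. Any post of rank $i$ lies in this zone, and all posts deeper than $s_n$ have rank greater than $i$.

**Case 1: the highest post of the zone has rank $i$.** Let $x_n$ and $x'_n$ be the posts of rank $i$ at or above $h_n$ and $h'_n$. Since $F$ fixes posts of rank $i$, the predecessor of $x'_{n+1}$ lies in the zone of $h_n$. So $x_n\to x'_{n+1}$ is an edge of the forest.

We have $q(x_{n+1})=q(x'_{n+1})$ and $\mathrm{sig}(x_{n+1})\le\mathrm{sig}(x'_{n+1})$. By Fact 3, the states $q(x_n)$ form the tail of an accepting run on the labels of these edges. The numbers of the $h_n$ form a thread through those labels. So $(h_n)$ satisfies the parity condition.

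In the two remaining cases the highest post has rank less than $i$. We shall build an infinite $F$-path with the same greatest priority as $(h_n)$ on each of infinitely many consecutive intervals. Soundness of $F$ then concludes.

**Case 2: $h_n^{t_n}$ has rank at least $i$ infinitely often.** Let $p_n$ be the lowest post of rank less than $i$ at or above $h_n$. Let $r_n<n$ be the last time at which its ancestor has rank at least $i$. By (‡), $r_n$ can be computed in the unfolded play. There the whole zone eventually descends from any given post of the lasting line. So $r_n$ is defined for large $n$ and tends to infinity.

If $r_{n'}<n<n'$, the ancestor of $p_{n'}$ at time $n$ is at or above $p_n$. By monotonicity, $r_{n'}\le r_n$. Call a time *free* if it lies strictly inside no interval $[r_n,n]$. For each large $m$, the greatest $n$ with $r_n<m$ is at least $m$, and it is free by the inequality just proved. So there are infinitely many free times.

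Starting at a free time, we maintain an $F$-path ending in $h_n$. At time $n$, first extend it to $h'_n$. If $h'_n\ne h_n$, the two histories lie in equivalent blocks with parent $p_n$. By (‡) and (a), the path is in $Z(p_n)$ at time $r_n$. Equality of profiles lets us replace its part after $r_n$ by one that ends in $h_n$ and has the same greatest priority.

No replacement crosses a free time. The paths therefore converge to an $F$-path with the required priorities between consecutive free times.

**Case 3: $h_n^{t_n}$ eventually always has rank less than $i$.** By (‡), the posts $T_n=h_n^{t_n}$ eventually form a line. Also by (‡), an $F$-path that ends below $T_n$ is below $T$ at all late times up to $n$. By (2), the letters $c_n$ and the depths $s_n$ define a runner along $T$.

Take the checkpoints of Lemma 17 for $T$. Choose a checkpoint $n_1$ with at least $K(R+1)$ checkpoints before it, after which the runner is renewed over any $K$ consecutive intervals.

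We maintain an $F$-path from time $n_1$ to $h_n$. It will have the same summaries as $(h_n)$ between consecutive checkpoints and after the last one. At time $n$, extend it to $h'_n$, and suppose $h'_n\ne h_n$. The common parent $p$ of their blocks satisfies $T_n\sqsubseteq p$. Let $m_0,\dots,m_{R+1}$ be the times chosen in (b) for $y=T_n$ and the colour of the checkpoints.

If $m_0<n_1$, then $n_1\in\Theta(p)$. Equality of profiles lets us replace the whole path by one ending in $h_n$ with the same summaries.

Otherwise, let $g$ be the history of the path at time $m_0$. Extend $g$ by the letters of the path, without folding, and start a carrier at depth $s_{m_0}$. By (2) this is a track along $T$. The summaries show that it is renewed between each $m_j$ and $m_{j+1}$. So at some time $r\ge m_1$ it meets a state chosen in (b), with a carrier of the form $T_{m_0}w$.

By (3), the $F$-path has the post $T_{m_0}*w$ at that time and depth. Its reach from $m_0$ is at most $s_{m_0}$, as is that of $(h_n)$. So all deeper posts have rank greater than $i$, and its history at time $r$ belongs to $Z(p)$. Equality of profiles lets us replace the part after $r$ by one ending in $h_n$ with the same summaries.

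Since $m_0$ tends to infinity with $n$, the paths converge to an $F$-path with the required priorities between consecutive checkpoints. ∎

*Proof of Proposition 19.* Lemma 20 with $i=0$ gives a sound folding $F$ that keeps at most $W$ posts per public view, for a computable $W$. Put $[x]=F(x)$ at time 0 and $[xc]=[x]*c$. By (3), this map commutes with parents. It preserves the public views of histories, and hence those of all posts.

Give $x$ the label of $[x]$. On a play $(h_n)$, the run of the objective automaton is then the sequence of states on the $F$-path $([h_n])$. So this labelling wins.

Number the kept posts of each public view. The new labelling is described by a finite table at each node of $E^*$. The table gives the number of $[xc]$ from the number of $[x]$ and from $c$, and it gives the label attached to each number. At the root it gives the initial numbers.

Conversely, any tree of such tables defines a labelling of the posts. Along a play, a finite automaton tracks the numbers of all posts at and above the history, by (1). So winning is expressible in MSO on $E^*$, by quantifying universally over a branch and over history letters along it. Quantifying existentially over the tables defines the required set of parameters. ∎

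### 4.5 Model checking

*Proof of Theorem 13.* If one moving hierarchy for $L$ has relays of bounded width, games on $L$ are decidable, by Lemma 9 and Proposition 19 with a trivial parameter. If one has relays of every width, they are undecidable, by Lemma 9 and Proposition 15. So *every* moving hierarchy of a thin frame has relays of bounded width. We can compute one by Theorem 10 and then search for $N$. The decision procedure is thus uniform in the frame.

For (1), use the bottom-up algorithm of [2]. Evaluate an innermost strategic subformula at all reachable positions, and replace it by a fresh proposition. By Lemma 2, each evaluation is a game on a thin frame, or plain LTL model checking if the coalition is empty. For $\mathrm{ATL}_i$, use Proposition 14 instead.

Part (2) follows from Theorem 10, Proposition 15, and Lemmas 9 and 2. ∎

In particular, on the bell frame $\mathrm{ATL}_i$ is decidable and $\mathrm{ATL}^*_i$ is not.

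**Remark 21.** Thinness is semi-decidable by the search above, but it is not decidable. For an element $g$ of an automaton group, consider the two-agent frame of all pairs $(u,u)$ and $(u,g(u))$. Its components are the cycles given by the orbits of $g$. It is thin if $g$ has finite order, and has unbounded chains otherwise. The order problem is undecidable [15].

## 5 ATL\* with strategy context

### 5.1 Syntax and semantics

In $\mathrm{ATL}^*_{sc,i}$ [2, 8, 18], formulas are evaluated in a *context* that assigns strategies to some agents. The formula $\langle\cdot A\cdot\rangle\psi$ holds after a finite play if the agents of $A$ can be given new strategies, the other assignments being kept, so that all outcomes satisfy $\psi$ in the new context. A release operator removes agents from the context. Closed formulas are evaluated at the initial position, in the empty context.

**Definition 22.** An instance $(\Phi,G)$ is *thin* if:

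* $L(G,A)$ is thin for every nonempty coalition $A$ quantified in $\Phi$;
* whenever a quantifier for $A'$ lies in the scope of one for $A$, we have ${\sim_b}\subseteq{\sim_a}$ for all $a\in A$ and $b\in A'$.

The hierarchical instances of [2] are thin by Proposition 12. By Theorem 13(2), the first condition cannot be relaxed to admit any other frame with bounded chains.

### 5.2 Model checking

**Theorem 23.** Model checking $\mathrm{ATL}^*_{sc,i}$ is decidable on thin instances.

*Proof.* For a set $B$ of agents, let $E_B$ be the alphabet of their joint observations, a singleton if $B$ is empty. The future behaviour of their strategies is described by a labelling of $E_B^*$ by joint moves.

Let $\langle\cdot A\cdot\rangle\psi$ be an occurrence of a subformula, and let $B$ be the set of agents quantified above it. The syntax determines which of them are still bound. We show by induction that, for each reachable position $v$, the labellings of $E_B^*$ under which the subformula holds at $v$ form an effectively regular set.

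First, the labellings of $E_{A\cup B}^*$ under which all outcomes from $v$ satisfy $\psi$ form a regular set. This is the usual alternating construction for CTL\* [16]. The automaton follows all outcomes and runs a deterministic word automaton for $\psi$. It guesses the truth values of the maximal strategic subformulas, and checks them with the automata given by induction or with their complements.

If $A$ is empty, we are done. Otherwise take an equivalent nondeterministic automaton $\mathcal N$. By Definition 22, the joint observation of $A$ determines that of $A\cup B$, and the observation of $B$ is a public observation of $L(G,A)$.

Fix the observation sequence $u$ of a path to $v$. Labels outside $u^{-1}L(G,A)$ do not affect acceptance by $\mathcal N$, so we fix a default label there. Now consider the following post game. The parameter gives the moves of $B\setminus A$, the views choose the moves of $A$, and each history extending $u$ chooses a transition of $\mathcal N$.

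On plays through $u$, the objective checks that the transitions start in the initial state, fit together, read the chosen moves, and satisfy the parity condition. It also checks that each state sent in a direction leaving the frame accepts the default tree.

This game can be won exactly when the subformula holds at $v$ under the part of the parameter below the public view of $u$. Proposition 19 completes the induction. For an outermost quantifier the parameter is trivial, so its truth value can be decided. ∎

The problem is nonelementary, as it already is on hierarchical instances [2].

## 6 Conclusion

Bounded chains of information always come from a moving hierarchy. That is enough for finite-memory strategies and for the decidability of ATL. For ATL\* on these frames, one more condition is necessary and sufficient: relays must have bounded width. The same condition on each coalition allows strategy contexts, provided inner coalitions observe at least as much as outer ones.

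Two questions remain open. We have not classified frames with unbounded chains, and we do not claim that they are all undecidable. We also do not know whether thinness is decidable when a moving hierarchy is given.

## References

1. R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM*, 2002.
2. R. Berthon, B. Maubert, A. Murano. Decidability results for ATL\* with imperfect information and perfect recall. AAMAS 2017; arXiv:1805.12582.
3. R. Berthon, B. Maubert, A. Murano, S. Rubin, M. Vardi. Strategy logic with imperfect information. *ACM TOCL*, 2021; arXiv:2003.04730.
4. D. Berwanger, Ł. Kaiser, B. Puchala. A perfect-information construction for coordination in games. FSTTCS 2011.
5. D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. *Acta Informatica*, 2018; arXiv:1506.03883.
6. D. Berwanger, A. B. Mathew, R. Ramanujam. A retraction theorem for distributed synthesis. arXiv:1604.07564, 2016.
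7. B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.
8. T. Brihaye, A. Da Costa, F. Laroussinie, N. Markey. ATL with strategy contexts and bounded memory. LFCS 2009.
9. T. Colcombet. A combinatorial theorem for trees. ICALP 2007.
10. T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. FoSSaCS 2020.
11. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
12. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
13. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
14. D. Giammarresi, A. Restivo. Two-dimensional languages. *Handbook of Formal Languages*, vol. 3, 1997.
15. P. Gillibert. An automaton group with undecidable order and Engel problems. *J. Algebra*, 2018.
16. O. Kupferman, M. Vardi, P. Wolper. An automata-theoretic approach to branching-time model checking. *J. ACM*, 2000.
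17. N. Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Ann. Pure Appl. Logic*, 1994.
18. F. Laroussinie, N. Markey, A. Sangnier. ATLsc with partial observation. GandALF 2015; arXiv:1509.07208.
19. A. Marcone. Fine analysis of the quasi-orderings on the power set. *Order*, 2001.
20. D. Muller, P. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.*, 1995.
21. J. Nešetřil, P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European J. Combin.*, 2006.
22. G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.*, 2001.
23. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
24. W. Thomas. Languages, automata, and logic. *Handbook of Formal Languages*, vol. 3, 1997.
25. T. Wies, D. Zufferey, T. Henzinger. Forward analysis of depth-bounded processes. FoSSaCS 2010.
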